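# The Cost of Privately Aggregating Locally Trained Logistic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties that cannot pool their records can each train an $\ell_2$ regularized logistic regression classifier and release a perturbed average, as proposed by Pathak, Rane and Raj. We determine how far any other way of combining these classifiers can reduce the error caused by pure $\epsilon$-differential privacy. Suppose that $K$ parties hold $N$ records in dimension $d\ge2$, the regularization parameter is $\lambda\le1$, each party has at least $4/\lambda$ records, and $\epsilon K\le\min\{d,1/\lambda\}$. For features in the $\ell_1$ or $\ell_2$ unit ball, we find, up to absolute constants, the minimax excess regularized empirical risk over inputs on which the local classifiers agree. For the $\ell_1$ ball and large $N$ it is $\Theta(d/(\lambda\epsilon N)^2)$, a factor $\Omega(1/\lambda)$ above what a curator holding the records achieves.

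We also show that on the $\ell_1$ ball a classifier trained on $n$ records has $\ell_1$ sensitivity $\Theta(\sqrt{\min\{d,1/\lambda\}}/(n\lambda))$, once this minimum exceeds an absolute constant. One-hot data with three attributes can attain this order, whereas with two attributes the sensitivity is at most $1/(n\lambda)$. In particular, the original privacy guarantee fails for coordinatewise Laplace noise when $\min\{d,1/\lambda\}\gg K^2$.

## 1 Introduction

Organizations holding sensitive records often want a common classifier without handing the records to anyone. Pathak, Rane and Raj [1] gave an economical solution. Every party trains a regularized logistic regression classifier, and a secure protocol releases the average of these classifiers with Laplace noise added. The secure computation then handles only one weight vector per party. In their risk bound, the perturbation contributes a term of order $d^2/(\lambda\epsilon n_{(1)})^2$, up to logarithms, where $n_{(1)}$ is the size of the smallest dataset.

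In this paper we ask how much of that term is forced by the design. We impose two conditions: (a) the released classifier depends on the data only through the local classifiers, and (b) it is $\epsilon$-differentially private. The aggregation may be nonlinear, its noise may depend on the classifiers, and its running time is unrestricted.

Sparse features appear to offer the largest saving. The experiments in [1] use one-hot features, and the privacy proof there treats the $\ell_1$ sensitivity of a local classifier as $O(1/(n\lambda))$, a bound known for the $\ell_2$ norm [2]. When features lie in the $\ell_1$ unit ball, one record changes the gradient by only $2/n$ in $\ell_1$ norm, so one might hope that the minimizer behaves likewise. We show that it does not. The other records can act as a lever that spreads a change in one weight over order $k=\min\{d,1/\lambda\}$ weights. This increases the sensitivity by a factor of order $\sqrt k$, and never by more. For large $k$, no sufficiently accurate learner avoids the increase, and three categorical attributes suffice to cause it.

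Our main result extends this obstruction from additive noise to every rule satisfying (a) and (b). Such a rule cannot distinguish datasets with the same minimizer. We may therefore rebuild the lever after each change of a record without spending any privacy budget. Under the assumptions stated in the abstract, this gives lower bounds that a weighted average with Laplace noise and optional thresholding matches. For large $N$, the optimal excess risk due to privacy has order
$$\frac{d+\lambda d^2}{(\lambda\epsilon N)^2}\ \text{ on the }\ell_2\text{ ball},\qquad \frac{d}{(\lambda\epsilon N)^2}\ \text{ on the }\ell_1\text{ ball}.$$
Thus the smallest dataset size can be replaced by the total size and the dependence on $d$ can be reduced, but the factor $\lambda^{-2}$ remains.

## 2 Differential Privacy

Two datasets of equal size are *adjacent* if one is obtained from the other by replacing a record. In the multiparty setting, one record of one party is replaced.

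**Definition** A randomized algorithm $A$ is $\epsilon$-differentially private [3] if, for all adjacent $D,D'$ and all measurable sets $E$,
$$P(A(D)\in E)\le e^\epsilon P(A(D')\in E).$$

The $\ell_1$ *sensitivity* of a vector-valued function $f$ is $\Delta=\sup\|f(D)-f(D')\|_1$, taken over adjacent pairs. Suppose that independent Laplace variables of scale $b$ are added to the coordinates of $f$. Comparing densities shows that the smallest valid privacy parameter is exactly $\Delta/b$.

### 2.1 Related Work

Chaudhuri and Monteleoni [2], and Chaudhuri *et al.* [4], bounded the $\ell_2$ sensitivity of regularized classifiers and introduced objective perturbation. Their upper bounds favor it over output perturbation when $\lambda$ is small. Lowy and Razaviyayn [5] analyze output perturbation for broader classes of losses. In the multiparty setting, Jayaraman *et al.* [6] reduced the noise of [1] by a factor of $K$, and Hamm *et al.* [7] aggregate with the help of unlabeled data.

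The standard lower bounds for private optimization [8] use packing arguments [9] and apply to a curator who sees all records. Auddy *et al.* [10] prove lower bounds when each party must privatize its own messages. Neither setting measures the loss from giving a trusted aggregator the exact local classifiers and nothing else. A separate limitation is the bias of averaging without privacy [11, 12]. That bias is zero on our hard inputs.

The closest work on sparsity is by Ghazi *et al.* [13], who study sparse and $\ell_1$ bounded gradients. For smooth losses, their output perturbation uses an $\ell_1$ sensitivity bound of order $1/(n\lambda^2)$. They also remark that most variants of output perturbation fall short of the pure privacy rates for mean estimation. For logistic regression, we obtain the sharp dimension-free order $1/(n\lambda^{3/2})$ and a lower bound for arbitrary functions of the minimizers.

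Several of our tools are borrowed. Block packings and denoising after perturbation appear in [13], and the analysis of soft thresholding follows [14]. The bound for two attributes is a diagonal dominance argument [15]. The example with three attributes is in the spirit of Kyng and Zhang [16], who show that systems slightly richer than graph Laplacians can encode general linear equations.

## 3 Multiparty Aggregation Model

Party $j$ holds a dataset $D_j$ of size $n_j$, and $N=\sum_jn_j$. The sizes are public. **Throughout, $d\ge2$, $0<\lambda\le1$, and every local dataset has at least $4/\lambda$ records.** Constants in $O$, $\Omega$ and $\Theta$ are absolute, and logarithms are natural.

### 3.1 Local Classifiers

We identify a labeled instance $(x,y)$, where $y\in\{\pm1\}$, with the record $z=yx$. For a dataset $D$ of size $n$, let $w(D)$ minimize
$$J_D(w)=\frac1n\sum_{z\in D}\ell(z\cdot w)+\lambda\|w\|_2^2,\qquad \ell(t)=\log(1+e^{-t}).\tag{1}$$
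Put $s(t)=-\ell'(t)=1/(1+e^t)$. We have $0<s<1$ and $0<\ell''\le1/4$ everywhere. On $[-1,1]$ we have $s\ge1/4$ and $\ell''\ge1/6$. Strong convexity gives
$$J_D(w)-J_D(w(D))\ge\lambda\|w-w(D)\|_2^2.\tag{2}$$

Records lie in the unit ball $B_1$ of the $\ell_1$ norm or the unit ball $B_2$ of the $\ell_2$ norm. We also consider *categorical data with $a$ attributes*. Here the $d$ coordinates, called categories, are partitioned into $a$ groups, and $x$ is the average of one standard basis vector from each group. These records lie in $B_1$. Define
$$k=\begin{cases}\min\{d,1/\lambda\}&\text{for }B_1\text{ and categorical data},\\ d&\text{for }B_2,\end{cases}\qquad \tau=\frac{\sqrt k}{\lambda\epsilon N}.$$

### 3.2 Aggregation Rules

Write $\hat w_j=w(D_j)$. An *aggregation rule* is a randomized map $M(\hat w_1,\dots,\hat w_K)$ into $\mathbb R^d$, which may depend on all public parameters. It is *private* if the resulting algorithm on the datasets is $\epsilon$-differentially private over the given class of records.

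The objective on the combined data is $J=\sum_j(n_j/N)J_{D_j}$. Its minimizer is $w^*$, and the *excess risk* of $w$ is $J(w)-J(w^*)$. We call an input *unanimous* if all the $\hat w_j$ are equal. Their common value is then $w^*$, so all the error on such an input is due to privacy. Privacy is required on every input, unanimous or not.

### 3.3 An Optimal Rule

The rate that we will establish is
$$\psi=\begin{cases}\min\{1,\ \tau\log(1+(1+\lambda d)\tau)\}&\text{for }B_1,\\ \min\{1,\ (1+\lambda d)\tau^2\}&\text{for }B_2.\end{cases}\tag{3}$$
If $\psi=1$, release zero. Otherwise, form $\bar w=\sum_j(n_j/N)\hat w_j$ and add independent Laplace noise of scale $b=2\tau$ to each coordinate. For $B_2$, release this vector. For $B_1$, first replace each coordinate $y$ by $\operatorname{sign}(y)(|y|-\nu)_+$, where $\nu=b\log(1+\lambda db)$. Denote the released classifier by $\hat w^s$.

## 4 Theoretical Analysis

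### 4.1 Sensitivity and Differential Privacy

We first bound the sensitivity of a local classifier, which establishes the privacy of $\hat w^s$.

**Theorem 4.1.** *On datasets of size $n$ in $B_1$ or $B_2$, the $\ell_1$ sensitivity of $w(\cdot)$ is at most $2\sqrt k/(n\lambda)$. Consequently, $\hat w^s$ is $\epsilon$-differentially private. For categorical data with two attributes, the sensitivity is at most $1/(n\lambda)$.*

*Proof.* Let $D,D'$ be adjacent, with minimizers $w,w'$. Set $u=w'-w$ and $g=\nabla J_D(w')-\nabla J_{D'}(w')$. For records in $B_p$ we have $\|g\|_2\le\|g\|_p\le2/n$. The two optimality conditions and the mean value theorem give
$$(H+2\lambda I)u=g,\qquad H=\frac1n\sum_ih_iz_iz_i^T,\qquad 0\le h_i\le\tfrac14 .$$
Taking the inner product with $u$ yields
$$\|u\|_2\le\frac1{n\lambda},\qquad u^THu\le\|g\|_2\|u\|_2-2\lambda\|u\|_2^2\le\frac1{2\lambda n^2}.$$
The first inequality implies $\|u\|_1\le\sqrt d/(n\lambda)$. For records in $B_1$, Cauchy–Schwarz also gives
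$$\|Hu\|_1\le\frac1n\sum_ih_i|z_i\cdot u|\le\frac12\sqrt{u^THu}\le\frac1{n\sqrt{8\lambda}}.$$
Therefore
$$\|u\|_1\le\frac{\|g\|_1+\|Hu\|_1}{2\lambda}\le\frac1{n\lambda}\Big(1+\frac1{\sqrt{32\lambda}}\Big)\le\frac2{n\lambda^{3/2}}.$$
This proves the first claim. The sensitivity of $\bar w$ is then at most $2\sqrt k/(N\lambda)=\epsilon b$, which proves privacy.

With two attributes, each record has the form $\pm(e_i+e_j)/2$. Let $\sigma=\operatorname{sign}(u)$. Since $(\sigma_i+\sigma_j)(u_i+u_j)\ge0$, we have $\sigma^THu\ge0$. Hence $2\lambda\|u\|_1\le\sigma\cdot g\le2/n$. □

The next theorem shows that the factor $\sqrt k$ is necessary on $B_1$, even for approximate training. Its proof and all subsequent proofs are in the appendix.

**Theorem 4.2.** *There are absolute constants $\alpha_0>0$ and $k_0$ with the following property. Let $k=\min\{d,1/\lambda\}\ge k_0$, and let $A$ be any map satisfying $J_D(A(D))\le J_D(w(D))+\alpha_0$ for all datasets of size $n$ in $B_1$. Then $A$ has $\ell_1$ sensitivity $\Omega(\sqrt k/(n\lambda))$.*

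In particular, the dimension-free sensitivity has order $1/(n\lambda^{3/2})$ for small $\lambda$. Early stopping or a different regularizer cannot improve this order while remaining accurate for (1).

### 4.2 Optimal Excess Error

We next bound the error of $\hat w^s$ in terms of the error of the unperturbed average.

**Theorem 4.3.** *For every input with records in $B_1$ or $B_2$,*
$$\mathbb E J(\hat w^s)-J(w^*)\le2\,[J(\bar w)-J(w^*)]+O(\psi).$$

The first term vanishes on unanimous inputs. Our main theorem shows that no rule improves the second.

**Theorem 4.4.** *Let the class of records be $B_1$ or $B_2$, and suppose $\epsilon K\le k$. For every private aggregation rule $M$, there is a unanimous input with the prescribed sizes $n_1,\dots,n_K$ on which*
$$\mathbb E J(M(\hat w_1,\dots,\hat w_K))-J(w^*)=\Omega(\psi).$$

Within this range of parameters, the minimax excess risk on unanimous inputs is therefore $\Theta(\psi)$, including the logarithmic factor. It depends on the dataset sizes only through their sum.

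For $B_1$ we have $d\le(1+\lambda d)k\le2d$. Once $(1+\lambda d)\tau\le1$, the rate becomes
$$\psi=\Theta\Big(\frac d{\lambda^2\epsilon^2N^2}\Big).\tag{4}$$
To compare this with a curator who holds the records, we use objective perturbation [2, 4] with coordinatewise Laplace noise. The following benchmark is a routine adaptation of their argument.

**Proposition 4.5.** *For records in $B_1$ and $\lambda\epsilon N\ge1/4$, there is an $\epsilon$-differentially private algorithm on the combined records with expected excess risk at most $8d/(\lambda\epsilon^2N^2)$.*

In the regime of (4), access to the classifiers alone thus costs a factor $\Omega(1/\lambda)$ in every dimension. This happens even though each party hands the aggregator $w^*$ exactly.

## 5 An Example with Categorical Data

The proofs of Theorems 4.2 and 4.4 use real-valued features. We now build a lever from one-hot data with three attributes, each having at least $d/4$ categories. Assume that $n$ is even and that $k\ge k_0$, enlarging the absolute constant $k_0$ if necessary.

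Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Choose the largest $m$ with $r:=F_m^2\le k/20000$. Then $r\ge k/80000$ and $3\le m\le r$. Introduce variables $u_1,\dots,u_m,v_1,\dots,v_r$ and the following linear forms:

- at level 1, the $r$ forms $u_1-v_l$;
- at level 2, the form $u_2-u_1$;
- at level $i$, for $3\le i\le m$, the form $u_i-u_{i-1}-u_{i-2}$.

When all the forms vanish, every $v_l$ equals $u_m/\sqrt r$. A displacement of $u_m$ is then magnified by $\sqrt r$ in $\ell_1$ norm.

Assign $u_i$ to attribute $i\bmod3$, and every $v_l$ to the attribute of $u_2$. No form contains two variables from the same attribute. Give each variable a positive and a negative category, and give each attribute a neutral category. This uses at most $4r+1\le d/4$ categories per attribute. For a form $\phi$, let $x_\phi$ select the categories indicated by its signed variables, and the neutral category in every remaining attribute.

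We use three kinds of record groups:

- a *tie* for $\phi$ consists of the four records $\pm x_\phi,\pm x_{-\phi}$;
- a *push* consists of the two records $x_{u_m},-x_{-u_m}$;
- a *padding pair* consists of $\pm x_0$, where $x_0$ is entirely neutral.

Put $\Lambda=6n\lambda$ and $\Gamma=96r\Lambda$. For an integer $0\le t\le n\lambda$, the dataset $D^t$ has $\lceil\Gamma/r\rceil$ ties for each form at level 1, $\lceil\Gamma/F_i\rceil$ ties at each level $i\ge2$, and $t$ pushes. Since $\sum_i1/F_i<3.36$, the ties use at most $16\Gamma\le n/2$ records. The pushes also use at most $n/2$ records. Padding pairs bring the size to $n$.

**Lemma 5.1.** *We have $w(D^0)=0$. In $w(D^t)$, the positive and negative categories of every $v_l$ have weights $v$ and $-v$, where*
$$v\ge\frac t{144\,n\lambda\sqrt r}.$$

This gives both a counterexample to the earlier noise calibration and a lower bound for all rules.

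**Theorem 5.2.** *Consider three-attribute data as above, with $k\ge k_0$ and $K$ parties of equal even size $n$.*

*(a) The $\ell_1$ sensitivity of $w(\cdot)$ is $\Theta(\sqrt k/(n\lambda))$. If independent Laplace noise of scale $2/(n\epsilon\lambda)$ is added to each coordinate of the average, the smallest valid privacy parameter is $\Theta(\epsilon\sqrt k/K)$.*

*(b) There is an absolute constant $c_0>0$ such that, if $\epsilon K\le c_0k$ and $N\ge k/(\lambda\epsilon)$, every private aggregation rule has expected excess risk $\Omega(k^2/(\lambda\epsilon^2N^2))$ on some unanimous input.*

Part (a) shows that Theorem 4.1 of [1], with the $\ell_1$ noise density used in its proof, fails when $k/K^2$ is sufficiently large. If the noise is instead the radially symmetric noise of [2], that privacy claim holds. Our risk lower bounds apply to either choice whenever it is private.

For two attributes, Theorem 4.1 above permits noise of scale $1/(\lambda\epsilon N)$. By (5) in the appendix, the resulting excess risk on unanimous inputs is $O((1+\lambda d)/(\lambda\epsilon N)^2)$. Now take $d=\lfloor1/\lambda\rfloor$ under the conditions of part (b). The optimal risk is $O(1/(\lambda\epsilon N)^2)$ with two attributes and $\Theta(d/(\lambda\epsilon N)^2)$ with three. The third attribute costs a factor $\Omega(d)$ at the same total dimension.

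## 6 Conclusion

We determined the optimal cost of pure differential privacy for rules that see only locally trained logistic classifiers, assuming $d\ge2$, $\lambda\le1$, $n_j\ge4/\lambda$ and $\epsilon K\le k$. Correctly calibrated averaging, followed by thresholding for $\ell_1$ bounded features, is optimal in this class. Removing the factor $\lambda^{-2}$ requires the parties to contribute something other than their exact minimizers. The lower bounds concern worst-case regularized empirical risk. We leave open the rates for larger $K$, for approximate differential privacy, and for population risk under independent sampling.

## Appendix

For a dataset size $n$, write $p=\lfloor n/4\rfloor/n\in[1/8,1/4]$. A *batch* of a record consists of $pn$ copies of it. Real-valued datasets are filled to size $n$ with zero records, which contribute no gradient.

### A.1 Proof of Theorem 4.2

Take $k_0\ge256$, so that $n\sqrt\lambda\ge64$. Let $r=\lfloor k\rfloor-2$, and put
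$$f=\frac{e_3+\dots+e_{r+2}}{\sqrt r},\qquad x=\frac{f-e_1}{2\sqrt r},\qquad t=\Big\lfloor\frac{n\sqrt\lambda}{64}\Big\rfloor\ge\frac{n\sqrt\lambda}{128}.$$
Let $D$ contain one batch each of $x$, $-x$ and $\sqrt\lambda e_2$. Obtain $D'$ by replacing $t$ zero records with $(e_1-e_2)/2$. All these records lie in $B_1$, and $f\cdot w(D)=0$.

A minimizer lies in the span of the records, so $w(D')=ae_1+be_2+vf$. Since $\ell'(y)-\ell'(-y)=\tanh(y/2)$, its optimality conditions are
$$2\lambda a=F-T,\qquad2\lambda v=T,\qquad2\lambda b=p\sqrt\lambda\,s(\sqrt\lambda b)-F,$$
where
$$F=\frac t{2n}s\Big(\frac{a-b}2\Big)\le\frac{\sqrt\lambda}{128},\qquad T=\frac p{2\sqrt r}\tanh\frac{a-v}{4\sqrt r}.$$
We have $F=2\lambda(a-v)+2T$, and $T$ has the sign of $a-v$. Thus $0\le T\le F/2$ and $2\lambda a\le F$.

If $\sqrt\lambda b>1$, then $b\ge a$. Otherwise $2\lambda b\ge\sqrt\lambda/32-F\ge F$, and again $b\ge a$. Hence $F\ge t/(4n)$.

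The hyperbolic tangent above is at most $16\sqrt rT\le1/16$, so its argument is at most twice its value. This gives $a-v\le128rT$. As $\lambda r\le1$, we obtain $F\le258T$ and
$$v\ge\frac t{2064\,n\lambda}=\Omega(\lambda^{-1/2}).$$
For small enough $\alpha_0$, inequality (2) puts $A(D)$ and $A(D')$ within Euclidean distance $v/4$ of their respective minimizers. Therefore
$$\|A(D')-A(D)\|_1\ge\sqrt r\,f\cdot(A(D')-A(D))\ge\sqrt r\,v/2.$$
One of the $t$ replacements changes $A$ by at least $\sqrt r/(4128n\lambda)$. □

### A.2 Proof of Theorem 4.3

If $\psi=1$, the excess risk is at most $J(0)=\log2$. Assume $\psi<1$. Define
$$V(\delta)=\lambda\|\delta\|_2^2+\frac1{8N}\sum_z(z\cdot\delta)^2,$$
where the sum is over all records. Since $\ell''\le1/4$, we have $J(\bar w+\delta)+J(\bar w-\delta)\le2J(\bar w)+2V(\delta)$. Using $J(\bar w-\delta)\ge J(w^*)$ gives
$$J(\bar w+\delta)-J(w^*)\le2[J(\bar w)-J(w^*)]+2V(\delta).\tag{5}$$
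Laplace noise $\eta$ of scale $b$ satisfies $\mathbb EV(\eta)\le2b^2(\lambda d+1/8)$. This proves the claim for $B_2$.

For $B_1$, optimality in (1) implies $\|\hat w_j\|_1\le1/(2\lambda)$, and the same bound holds for $\bar w$. The error $\delta=\hat w^s-\bar w$ satisfies
$$|\delta_i|\le\min\{|\bar w_i|,2\nu\}+(|\eta_i|-\nu)_+.$$
Indeed, the first term bounds the error when $|\eta_i|\le\nu$, and soft thresholding is 1-Lipschitz. Also $\mathbb E(|\eta_i|-\nu)_+^2=2b^2/(1+\lambda db)$. Using $y/(1+y)\le\log(1+y)$, we get
$$\lambda\mathbb E\|\delta\|_2^2\le4\nu\lambda\|\bar w\|_1+\frac{4\lambda db^2}{1+\lambda db}\le6\nu.$$
For $z\in B_1$, convexity gives $\mathbb E(z\cdot\delta)^2\le\max_i\mathbb E\delta_i^2\le8\nu^2+4b^2$. Finally, $\psi<1$ implies $\nu\le4\psi$, $\tau<2$ and $\tau^2\le2\tau\log(1+\tau)\le2\psi$. Hence $\mathbb EV(\delta)=O(\psi)$. □

### A.3 Moving a Local Classifier

We repeatedly choose a record to cancel a prescribed gradient. If $|f\cdot w|\le1/4$, then
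$$s(z\cdot w)\,z=f\quad\text{for some }z=\theta f,\quad1\le\theta\le4.\tag{6}$$
This follows by continuity, because $\theta s(\theta f\cdot w)$ is below 1 at $\theta=1$ and at least 1 at $\theta=4$. In particular, (6) supplies a record in $B_1$ whenever $\|w\|_\infty\le1$ and $\|f\|_1\le1/4$.

Write $\|v\|_*=\max\{\|v\|_2,\sqrt\lambda\|v\|_1\}$. In this subsection, $c>0$ is a sufficiently small absolute constant.

**Lemma A.1.** *Suppose $\|w\|_\infty\le1/2$ and $\lambda\|w\|_1\le c$. Let $u=ae_1+v$, where $|a|=c/(n\lambda)$, $v_1=0$ and $0<\|v\|_*\le c|a|$. There are adjacent datasets of size $n$ in $B_1$ whose minimizers are exactly $w$ and $w'=w+u$.*

*Proof.* Since $\|u\|_\infty=|a|\le c/4$, every record in $B_1$ has margin in $[-1,1]$ at both $w$ and $w'$. Put
$$\gamma=\frac1{64},\qquad\mu=\frac{2\lambda\|v\|_1}\gamma\le128c\sqrt\lambda\,|a|.$$

*Step 1: cancel the change of gradient outside the first coordinate.* For $0\le y\le48\mu$, define
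$$x=\gamma\frac v{\|v\|_1}+\beta e_1,\qquad\beta=-\frac1a\Big(y+\gamma\frac{\|v\|_2^2}{\|v\|_1}\Big).$$
Then $x\cdot u=-y$ and $|\beta|=O(c)$. Thus $\|x\|_1\le2\gamma$ for small $c$.

The quantity $p[\ell'(x\cdot w')-\ell'(x\cdot w)]$ is continuous in $y$. It is zero at $y=0$ and at most $-py/6\le-\mu$ at $y=48\mu$. Choose $y$ so that it equals $-\mu$. Between $w$ and $w'$, the gradient contributed by a batch of $x$ then changes by
$$-\mu x=-2\lambda v-\mu\beta e_1.$$
For small $c$,
$$|\mu\beta|\le\frac{48\mu^2+2\lambda\|v\|_2^2}{|a|}\le\lambda|a|.$$

*Step 2: make $w$ the minimizer.* Let $G=2\lambda w+p\ell'(x\cdot w)x$, so that $\|G\|_1\le2c+\gamma/2\le\gamma$. Decompose it as
$$G=G_\perp+\rho e_1,\qquad\rho=\frac{G\cdot u}a.$$
Then $G_\perp\cdot u=0$, $|\rho|\le\gamma$ and $\|G_\perp\|_1\le2\gamma$. Both $G_\perp/p$ and $\rho e_1/p$ have $\ell_1$ norm at most $1/4$. Apply (6) at $w$ to these two vectors, obtaining records $z_1$ and $z_2$. Let $D$ contain one batch each of $x,z_1,z_2$. By construction $\nabla J_D(w)=0$.

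*Step 3: change one record.* The batch of $z_1$ has the same gradient at $w$ and $w'$, because $z_1\cdot u=0$. The gradient of the batch of $z_2$ changes by a multiple of $e_1$ of magnitude at most
$$\tfrac p4\|z_2\|_2^2|a|\le32\rho^2|a|.$$
Since $\|w\|_2^2\le\|w\|_\infty\|w\|_1\le c/\lambda$ and $\|u\|_2\le2|a|$,
$$|\rho|\le\frac{2\lambda\|w\|_2\|u\|_2+py}{|a|}\le4\sqrt{c\lambda}+\frac{12\mu}{|a|}=O(\sqrt{c\lambda}).$$
Thus $32\rho^2\le\lambda$ for small $c$. Adding the change $2\lambda u$ from the regularizer gives
$$\nabla J_D(w')=ge_1,\qquad|g|\le4\lambda|a|\le\frac1{4n}.$$
The dataset $D$ has a zero record outside its three batches. Replace it by the record that (6) supplies at $w'$ for $f=nge_1$. The new objective has zero gradient at $w'$. □

Let $P_w$ denote the distribution of $M(w,\dots,w)$.

**Lemma A.2.** *Let $M$ be private on $B_1$. Suppose $w_1=0$, $\|w\|_\infty\le1/2$ and $\lambda\|w\|_1\le c/2$. Then $w$ is the common classifier of a unanimous input, and for every event $E$,*
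$$P_w(E)\le\exp\big(2\epsilon K+c^{-2}\epsilon N\lambda\|w\|_*\big)P_0(E).\tag{7}$$
*If $M$ is private on $B_2$, the same conclusions hold whenever $\|w\|_2\le c/\sqrt\lambda$, with $\|w\|_2$ in place of $\|w\|_*$.*

*Proof.* Assume $w\ne0$. For party $j$, set $a=c/(n_j\lambda)$, and let $L$ be the smallest even integer that is at least $\|w\|_*/(ca)$. Consider the points
$$\frac iLw+a\,\mathbf 1\{i\text{ odd}\}\,e_1,\qquad i=0,\dots,L.$$
They lead from $0$ to $w$, and Lemma A.1 applies to every consecutive pair. With the other parties' classifiers fixed, each step changes the output probabilities of $M$ by a factor of at most $e^\epsilon$.

The dataset ending one step need not equal the dataset beginning the next. They have the same minimizer, so $M$ has the same distribution on both. Moving the parties one at a time and using $L\le2+c^{-2}n_j\lambda\|w\|_*$ proves (7).

For $B_2$, let $e$ be a unit vector, and suppose $0\le\alpha'<\alpha\le c/\sqrt\lambda$ with $\alpha-\alpha'\le c/(n\lambda)$. Apply (6) at $\alpha e$ to $f=2\lambda\alpha e/p$. This gives a record $z$ parallel to $e$ with $\|z\|_2\le64c\sqrt\lambda$, and the dataset with one batch of $z$ has minimizer $\alpha e$. Its gradient at $\alpha'e$ is $-ge$, where for small $c$
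$$0<g\le\big(2\lambda+p\|z\|_2^2/4\big)(\alpha-\alpha')\le\frac1{2n}.$$
There is a $\beta\in[0,1]$ with $\beta s(-\beta\alpha')=ng$, since the left side is 0 at $\beta=0$ and at least $1/2$ at $\beta=1$. Replacing a zero record by $-\beta e$ moves the minimizer to $\alpha'e$. Party $j$ can therefore connect $0$ and $w$ in at most $1+n_j\lambda\|w\|_2/c$ steps. □

### A.4 Proof of Theorem 4.4

**A packing.** Fix $Q=\lceil e^{32}\rceil$, an integer $S$ with $k/2\le S\le d-1$, and $h>0$. Among coordinates $2,\dots,d$, choose $S$ disjoint blocks of size $\lfloor(d-1)/S\rfloor$. Draw $w$ by choosing, independently in each block, a uniform coordinate and a uniform value in $\{h,2h,\dots,Qh\}$ for it. All other coordinates are zero. Each block has $q=Q\lfloor(d-1)/S\rfloor$ possibilities, at pairwise distance at least $h$.

We have $2\epsilon K\le4S\le(S/8)\log q$. Hence there is an absolute constant $c_1\in(0,1]$ such that Lemma A.2 applies to every such $w$, and gives $P_w\le q^{S/4}P_0$, provided that
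$$h\le c_1\min\Big\{1,\ \frac1{\lambda S},\ \frac{S\log q}{\epsilon N\lambda\max\{\sqrt S,\sqrt\lambda S\}}\Big\}\quad\text{for }B_1,\tag{8}$$
$$h\le c_1\min\Big\{\frac1{\sqrt{\lambda S}},\ \frac{\sqrt S}{\epsilon N\lambda}\Big\}\quad\text{for }B_2.\tag{9}$$

Decode an output by choosing the nearest possibility in each block. An output drawn from $P_0$ is independent of $w$, so it decodes at least $S/2$ blocks correctly with probability at most $2^Sq^{-S/2}$. For an output drawn from $P_w$, this probability is therefore at most $2^Sq^{-S/4}\le1/2$.

An incorrectly decoded block has Euclidean error at least $h/2$. Thus **the expected fraction of blocks with error at least $h/2$ is at least $1/4$**. By (2), some unanimous input has expected excess risk at least
$$\lambda Sh^2/16.\tag{10}$$

**Case 1: $\lambda d\le1$.** Here $k=d$ for both balls, and $\psi\le2\min\{1,\tau^2\}$. A rule private on $B_2$ is private on $B_1$, so it suffices to treat $B_1$. Take $S=d-1$. Condition (8) allows $h=\Theta(\min\{1,\tau\})$. Each block is a single coordinate, so there are a vector $w$ in the packing and an index $i$ with
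$$P_w\{\omega:|\omega_i-w_i|\ge h/2\}\ge1/4.$$

We now choose datasets that have minimizer $w$ and penalize this coordinate strongly. Give each party a batch of $\gamma e_i$, where $\gamma=1/64$. The resulting gradient $G=2\lambda w+p\ell'(\gamma w_i)\gamma e_i$ has $\ell_1$ norm at most $\gamma$. Cancel it with a second batch, obtained from (6) for $f=G/p$. This input is unanimous, and the rule still has output distribution $P_w$.

Since $\nabla J(w)=0$, the excess risk is the sum of the first-order Taylor remainders of the convex terms of $J$. Keeping only the batches of $\gamma e_i$ gives
$$J(\omega)-J(w)\ge\frac{\gamma^2}{96}\min\{1,|\omega_i-w_i|^2\}.$$
Its expectation is $\Omega(h^2)=\Omega(\psi)$.

**Case 2: $\lambda d>1$, records in $B_2$.** Take $S=d-1$. Condition (9) allows $h=\Theta(\min\{(\lambda d)^{-1/2},\tau\})$. Then (10) is $\Omega(\min\{1,\lambda d\tau^2\})=\Omega(\psi)$.

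**Case 3: $\lambda d>1$, records in $B_1$.** Now $k=1/\lambda$ and $\tau=1/(\lambda^{3/2}\epsilon N)$. Take
$$S=\min\{d-1,\lceil1/(\lambda\psi)\rceil\},$$
so that $1/2\le\lambda S\le2/\psi$. Condition (8) allows $h=\Theta(\min\{1/(\lambda S),\tau\log q\})$. Then (10) has order
$$\min\Big\{\frac1{\lambda S},\ \lambda S\tau^2\log^2q\Big\}.$$
The first entry is at least $\psi/2$. If $S=d-1$, the second is at least $\lambda d\tau^2/2\ge\psi/4$.

Otherwise $\lambda S\ge1/\psi$, and it suffices to show $\tau\log q\ge\psi$. This is immediate when $\psi\le\tau$. When $\psi>\tau$, we use $q\ge Qd/(4S)\ge Q\lambda d\psi/8$ to obtain
$$q\ge\max\{256,32\lambda d\tau\}\ge1+(1+\lambda d)\tau.$$
The definition (3) now gives $\tau\log q\ge\psi$. □

### A.5 Proof of Proposition 4.5

Let $\zeta$ have independent Laplace coordinates of scale $4/(\epsilon N)$, with joint density $\pi$. Release the minimizer $\omega$ of $J(w)-\zeta\cdot w$. Since $\nabla J$ is a diffeomorphism of $\mathbb R^d$, the output density is $\pi(\nabla J(\omega))\det\nabla^2J(\omega)$.

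Replacing a record changes $\nabla J$ by at most $2/N$ in $\ell_1$ norm, so the first factor changes by a ratio of at most $e^{\epsilon/2}$. Each of the two Hessians is a common matrix $A\succeq2\lambda I$ plus a positive semidefinite matrix of rank at most one and trace at most $1/(4N)$. Their determinants therefore have ratio at most $1+1/(8\lambda N)\le e^{\epsilon/2}$. This proves privacy.

Strong convexity gives $J(\omega)-J(w^*)\le\|\zeta\|_2^2/(4\lambda)$, whose expectation is $8d/(\lambda\epsilon^2N^2)$. □

### A.6 Proof of Lemma 5.1

Consider the isometry that exchanges the two categories of every variable and then negates all coordinates. It preserves $D^t$, so it fixes the unique minimizer. Neutral and unused categories therefore have weight zero, and paired categories have opposite weights.

Let $\xi=(u_1,\dots,u_m,v_1,\dots,v_r)$ list the weights of the positive categories. Then $x_\phi\cdot w=\phi(\xi)/3$. Permutation symmetry shows that all the $v_l$ have a common value $v$.

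Let $N_\phi$ be the number of ties for $\phi$, and identify each form with its coefficient vector. Differentiating (1) with respect to $\xi$ and multiplying by $3n/2$ gives
$$\sum_\phi N_\phi\tanh\Big(\frac{\phi(\xi)}6\Big)\phi+\Lambda\xi=fe_{u_m},\qquad f=t\,s(u_m/3).\tag{11}$$
Taking the inner product with $\xi$ gives $\|\xi\|_2\le f/\Lambda\le1/6$. In particular, $\xi=0$ if $t=0$. In all cases $f\ge t/4$ and $|\phi(\xi)|\le1$. Since $y\tanh(y/6)\ge y^2/7$ for $|y|\le1$, the same inner product gives
$$\frac17\sum_\phi N_\phi\phi(\xi)^2\le f\|\xi\|_2-\Lambda\|\xi\|_2^2\le\frac{f^2}{4\Lambda}.$$

Let $\rho_i$ be the common value of the forms at level $i$, and let $R=\sum_i|\rho_i|/F_i$. Level $i$ has at least $\Gamma/F_i$ ties in total. By Cauchy–Schwarz,
$$R^2\le3.36\sum_i\frac{\rho_i^2}{F_i}\le\frac{6f^2}{\Lambda\Gamma}=\frac{f^2}{16r\Lambda^2}.$$
Solving the recurrence and using $F_iF_{j-i+1}\le F_j$, we find
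$$u_j=F_jv+\sum_{i\le j}F_{j-i+1}\rho_i\le F_j(v+R).$$

Every form vanishes at $(F_1,\dots,F_m,1,\dots,1)$. Take the inner product of (11) with this vector. Since $\sum_{j\le m}F_j^2=F_mF_{m+1}\le2r$,
$$\frac{f\sqrt r}\Lambda=rv+\sum_jF_ju_j\le(r+F_mF_{m+1})v+2rR.$$
The last term is at most $f\sqrt r/(2\Lambda)$. Hence $v\ge f/(6\Lambda\sqrt r)\ge t/(144n\lambda\sqrt r)$. □

### A.7 Proof of Theorem 5.2

(a) The datasets $D^0$ and $D^1$ differ in two records, and $\|w(D^1)-w(D^0)\|_1\ge2rv$. One of the two replacements therefore moves the minimizer by at least $\sqrt r/(144n\lambda)$. Theorem 4.1 gives the matching upper bound. Averaging divides the sensitivity by exactly $K$, and dividing by the noise scale gives the stated privacy parameter.

(b) Choose $c_0$ so that $\epsilon K\le r/32$, and put $t=\lfloor r/(32\epsilon K)\rfloor$. Then $r/(64\epsilon K)\le t\le n\lambda$. For $\theta\in\{\pm1\}^r$, obtain $D_\theta^t$ by exchanging the two categories of $v_l$ whenever $\theta_l=-1$. Give this dataset to every party, and write $w_\theta=w(D^t_\theta)$.

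Every $D_\theta^0$ has minimizer zero. The $2Kt$ replacements that remove the pushes therefore give
$$P_{w_\theta}\le e^{2\epsilon Kt}P_0\le e^{r/16}P_0.$$
Draw $\theta$ uniformly, and estimate $\theta_l$ by comparing the output weights of the two categories of $v_l$. Under $P_0$, Hoeffding's inequality bounds the probability of at least $3r/4$ correct signs by $e^{-r/8}$. Under $P_{w_\theta}$, this probability is at most $e^{-r/16}$, which is at most $1/2$ for large $k_0$.

Each incorrect sign contributes at least $2v^2$ to the squared error. By (2) and Lemma 5.1, some $\theta$ has expected excess risk at least
$$\frac{\lambda rv^2}4=\Omega\Big(\frac{t^2}{\lambda n^2}\Big)=\Omega\Big(\frac{k^2}{\lambda\epsilon^2N^2}\Big).\qquad\square$$
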